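# A note on the choice of the measure for sampling recovery in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform error bounds for least squares recovery in a reproducing kernel Hilbert space depend on an auxiliary measure through the Christoffel function $N(m)$ of the first $m$ singular functions. We ask how small $N$ can be made by choosing this measure. We consider continuous kernels of infinite rank on compact sets, and probability measures with full support. For non-decreasing $\Phi>0$, the bound $N\le\Phi$ is attainable for every kernel if and only if $\sum_m1/\Phi(m)<1$. Thus the order $m\log^{1+\varepsilon}m$ can always be reached. The order $m\log m$ cannot, even for an analytic radial kernel on a disc. Every kernel also has one distribution, independent of $m$, for which unweighted least squares with $O(m\log^{2+\varepsilon}m)$ independent nodes attains the $m$th approximation number up to a factor $7$ with high probability. This fails in general for $\varepsilon=0$. Under a decay condition on the approximation numbers, we characterize the kernels that admit $N(m)=O(m)$. They include Sobolev kernels on arbitrary compact sets with interior points.

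*Keywords and phrases:* sampling recovery, uniform norm, Christoffel function, change of measure, optimal design, random sampling

## 1 Introduction

Let $H(K)$ be a reproducing kernel Hilbert space of complex-valued functions on a compact set $D\subset\mathbb R^d$. Throughout, $K$ is continuous and $H(K)$ is infinite dimensional, and we call such a $K$ a Mercer kernel. The task is to recover every function of the unit ball in the uniform norm from its values at one set of nodes. The benchmark is given by the approximation numbers

$$a_m:=\inf_{\operatorname{rank}A<m}\ \sup_{\|f\|_{H}\le1}\|f-Af\|_\infty ,$$

where $A\colon H(K)\to\ell_\infty(D)$ is linear and bounded. The sampling numbers $g_n$ are defined in the same way, with operators that use only $n$ function values.

This problem involves no measure, but least squares methods need one. A probability measure $\varrho$ with full support provides the singular numbers $\sigma_k$ of the embedding $H(K)\to L_2(D,\varrho)$ and the $L_2$-normalized singular functions $\eta_k$. The supremum of their Christoffel function is

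$$N_\varrho(m):=\sup_{x\in D}\sum_{k=1}^m|\eta_k(x)|^2\ \ge\ m. \tag{1.1}$$

Building on Krieg and M. Ullrich [10], Pozharska and T. Ullrich [18] studied weighted least squares with $n\asymp m\log m$ random nodes. They bounded its squared uniform error by a constant multiple of

$$\max\Big\{\frac{N_\varrho(m)}m\sum_{k\ge\lfloor m/2\rfloor}\sigma_k^2,\ \sum_{k\ge\lfloor m/4\rfloor}\frac{N_\varrho(4k)\,\sigma_k^2}k\Big\}.$$

They stress that $\varrho$ may be chosen freely, and obtain a direct comparison with the approximation numbers if some measure satisfies $N_\varrho(m)=O(m)$. Linear growth also underlies the sharper comparisons in [6, 8]. The earlier work [11] assumes uniformly bounded $\eta_k$.

For the sampling numbers this hypothesis has since been bypassed. Following the greedy approach of [14], Neumayer and T. Ullrich [15] proved $g_{2m}\le2a_{m+1}$ for every bounded kernel, using deterministic nodes of maximal volume. This does not tell us whether the hypothesis can be met, or what independent nodes achieve without it. We study the following question, which we have not seen raised.

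*How small can the Christoffel function of a given kernel be made by choosing the measure?*

For a fixed $m$-dimensional space, Kiefer and Wolfowitz [7] found a measure whose Christoffel function is at most $m$; see [9] for its use in sampling recovery. Here the spaces move with the measure, and one measure has to serve all $m$.

Our main result (Theorem 3.1) needs no assumption on smoothness or decay. Let $\Phi>0$ be non-decreasing with $\sum_k1/\Phi(k)<1$. Then every Mercer kernel admits a probability measure with full support for which

$$\sum_{k=1}^\infty\frac{|\eta_k(x)|^2}{\Phi(k)}\le1\qquad\text{for all }x\in D. \tag{1.2}$$

In particular, $N_\varrho(m)\le\Phi(m)$ for all $m$. The condition on $\Phi$ is also necessary, including the constant $1$ (Theorem 3.2). The obstruction already occurs for the kernel $J_0(|x-y|)+J_0(2|x-y|)$ on the unit disc, where $J_0$ is the Bessel function. For this kernel no measure with full support gives $N_\varrho(m)=O(m\log m)$ (Theorem 6.3).

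The same series determines the power of independent nodes from a fixed distribution. The measure in (1.2) can be chosen so that unweighted least squares has uniform error at most $7a_m$ with high probability once $n\gtrsim_\Phi\Phi(m)\log n$ (Theorem 4.3). If $\sum1/\Phi(m)=\infty$, there is a smooth kernel for which no fixed distribution and no algorithm reach the error $O(a_m)$ with $O(\Phi(m)\log m)$ nodes (Theorem 4.4).

We then ask which individual kernels admit linear growth. If $a_{Lm}\le a_m/2$ for some $L$ and all $m$, we give a necessary and sufficient condition that mentions no measure (Theorem 5.2). Linear growth is attainable for the restriction of $H^s(\mathbb R^d)$, $s>d/2$, to any compact set with an interior point, however rough its boundary (Theorem 6.1). For the Legendre spaces of smoothness $s>1$ considered in [18], it is attained by the density proportional to $(1-x^2)^{-s/(2s-1)}$. This improves the least squares bound $(\log n/n)^{s-1}$ of [18] to $(\log n/n)^{s-1/2}$ (Theorem 6.2).

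**Notation.** We write $\mathcal P$ for the Borel probability measures on $D$, and $\mathcal P_+$ for those with full support. The norms of $H(K)$, $L_2(D,\mu)$ and $\ell_\infty(D)$ are $\|\cdot\|_H$, $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$. We put $K_x:=K(\cdot,x)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the running indices, points and functions. The index in (1.1) is shifted by one compared with [18]. If singular numbers coincide, the supremum in (1.1) also extends over all admissible choices of the $\eta_k$.

## 2 Mercer kernels and varying measures

For a finite Borel measure $\mu$ on $D$ consider the positive trace class operator

$$W_\mu:=\int_D(\,\cdot\,,K_x)_H\,K_x\,d\mu(x),\qquad (W_\mu f,f)_H=\|f\|_\mu^2 .$$

Its eigenvalues $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\dots$ are monotone and homogeneous in $\mu$. The integrand is continuous in $x$ with respect to the trace norm. Approximating it uniformly by means of a partition of unity shows that $\mu\mapsto W_\mu$ is continuous from the weak topology to the trace norm. Hence each $\lambda_k$ is weakly continuous. Recall also that $\mathcal P$ is weakly compact and metrizable.

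For every $\mu\in\mathcal P$ we have the known bound [16, 2]

$$\sum_{k\ge m}\lambda_k(\mu)\le a_m^2. \tag{2.1}$$

Indeed, let $P$ be the orthogonal projection onto the null space of an operator $A$ of rank less than $m$. The squared error of $A$ is at least $\sup_x\|PK_x\|_H^2\ge\operatorname{tr}(PW_\mu)\ge\sum_{k\ge m}\lambda_k(\mu)$.

For $\varrho\in\mathcal P_+$ the operator $W_\varrho$ is injective. It has an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_k=\sigma_k^2>0$, and $\eta_k=e_k/\sigma_k$. Let $P_m$ be the projection onto $V_m:=\operatorname{span}\{e_1,\dots,e_m\}$, which is orthogonal for both inner products. Splitting $f=P_mf+(f-P_mf)$ gives

$$\|f\|_\infty\le\sqrt{N_\varrho(m)}\,\|f\|_\varrho+t_m\|f\|_H,\qquad t_m^2:=\sup_{x\in D}\sum_{k>m}\lambda_k|\eta_k(x)|^2 . \tag{2.2}$$

We have $0<a_{m+1}\le t_m$, and $t_m\to0$ by Mercer's theorem.

**Lemma 2.1.** *Let $\varrho\in\mathcal P_+$ and $M,\gamma>0$ satisfy*

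$$\|f\|_\infty^2\le M\big(\|f\|_\varrho^2+\gamma\|f\|_H^2\big),\qquad f\in H(K). \tag{2.3}$$

*Then $\sum_k|e_k(x)|^2/(\lambda_k+\gamma)\le M$ on $D$, and $a_m^2\le2M\gamma$ for all $m>2M$.*

*Proof.* The bracket in (2.3) is the square of a Hilbert norm with orthonormal basis $e_k/\sqrt{\lambda_k+\gamma}$. This gives the first claim. Integrating it shows that the number $\ell$ of eigenvalues $\lambda_k\ge\gamma$ is at most $2M$. For the second claim apply (2.3) to $f-P_\ell f$. ∎

## 3 Christoffel functions of nearly linear growth

**Theorem 3.1.** *Let $K$ be a Mercer kernel and $\nu\in\mathcal P_+$. Let $\Phi\colon\mathbb N\to(0,\infty)$ be non-decreasing with $w:=\sum_k1/\Phi(k)<1$. Then there is $\varrho\in\mathcal P_+$ with $\varrho\ge(1-w)\nu$ such that (1.2) holds for every choice of the singular functions. In particular, $N_\varrho(m)\le\Phi(m)$ for all $m$.*

Formally, we maximize $\sum_k\log\lambda_k(\varrho)/\Phi(k)$. This series may equal $-\infty$ for every measure, so we maximize truncations and pass to the limit in the optimality condition.

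*Proof.* Put $c_m:=1/\Phi(m)-1/\Phi(m+1)\ge0$. Then

$$\sum_{m\ge k}c_m=\frac1{\Phi(k)},\qquad\sum_{m\ge1}m\,c_m=w .$$

The set $\mathcal C:=\{(1-w)\nu+w\mu:\mu\in\mathcal P\}\subset\mathcal P_+$ is convex and weakly compact. The functionals

$$L_m(\mu):=\sum_{k=1}^m\log\lambda_k(\mu)$$

are finite and weakly continuous on the finite measures $\mu\ge(1-w)\nu$. For $M\in\mathbb N$ let $\varrho_M$ maximize $\sum_{m\le M}c_mL_m$ on $\mathcal C$. Let $\varrho\in\mathcal C$ be the limit of a subsequence of $(\varrho_M)$.

Fix $\tau\in\mathcal C$ and $u>0$. The measure $(\varrho_M+u\tau)/(1+u)$ lies in $\mathcal C$, and $L_m(t\mu)=L_m(\mu)+m\log t$. Maximality therefore gives

$$\sum_{m\le M}c_m\big[L_m(\varrho_M+u\tau)-L_m(\varrho_M)\big]\le w\log(1+u).$$

Every bracket is non-negative by monotonicity. We may thus keep only the terms $m\le J$, for a fixed $J$, and let $M\to\infty$ along the subsequence. This yields

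$$\sum_{m\le J}c_m\big[L_m(\varrho+u\tau)-L_m(\varrho)\big]\le w\log(1+u). \tag{3.1}$$

Now take any ordered eigenbasis $(e_k)$ of $W_\varrho$. By the min-max principle, the product of the $m$ largest eigenvalues of $W_{\varrho+u\tau}$ is at least the determinant of its compression to $V_m$. That determinant equals

$$\lambda_1(\varrho)\cdots\lambda_m(\varrho)\,\det(I+uG_m),$$

where $G_m$ is the Gram matrix of $\eta_1,\dots,\eta_m$ in $L_2(D,\tau)$. Since $\det(I+uG_m)\ge1+u\operatorname{tr}G_m$, inequality (3.1) implies

$$\sum_{m\le J}c_m\log\Big(1+u\int_D\sum_{k\le m}|\eta_k|^2\,d\tau\Big)\le w\log(1+u).$$

Divide by $u$, let $u\to0$, and then let $J\to\infty$. We obtain

$$\int_D\sum_{k=1}^\infty\frac{|\eta_k|^2}{\Phi(k)}\,d\tau\le w\qquad\text{for all }\tau\in\mathcal C.$$

The choice $\tau=(1-w)\nu+w\delta_x$ gives (1.2). The bound on $N_\varrho$ follows because $\Phi$ is non-decreasing. ∎

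For the converse, fix $\varphi\in C^\infty(\mathbb R)$ with support in $(1,2)$, $\varphi\ge0$ and $\max\varphi=1$. Put $\varphi_k(x):=\varphi(2^kx)$, $\kappa_k:=2^{-k^2}$ and

$$K^\circ(x,y):=\sum_{k\ge1}\kappa_k\,\varphi_k(x)\varphi_k(y),\qquad x,y\in[0,1]. \tag{3.2}$$

This is a $C^\infty$ kernel. The functions $\sqrt{\kappa_k}\,\varphi_k$ have disjoint supports and form an orthonormal basis of $H(K^\circ)$.

**Theorem 3.2.** *For non-decreasing $\Phi\colon\mathbb N\to(0,\infty)$ the following are equivalent.*

1. *$\sum_m1/\Phi(m)<1$.*
2. *Every Mercer kernel admits $\varrho\in\mathcal P_+$ with $N_\varrho(m)\le\Phi(m)$ for all $m$.*
3. *The kernel $K^\circ$ admits such a measure.*

*Proof.* Only the implication from 3 to 1 remains. Put $p_k:=\|\varphi_k\|_\varrho^2>0$. The function $\sum_k\varphi_k^2$ is at most $1$ and vanishes on a non-empty open set, so $\sum_kp_k<1$. The $\varphi_k$ are orthogonal in $L_2(\varrho)$. Hence $\eta_m=\varphi_{k(m)}/\sqrt{p_{k(m)}}$ is an admissible choice for a suitable permutation $m\mapsto k(m)$. It follows that $\Phi(m)\ge\|\eta_m\|_\infty^2=1/p_{k(m)}$, and we sum the reciprocals. ∎

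**Remark 3.3.** Differentiating a logarithmic determinant towards a point mass is the argument of [7]. Weighted sums of such determinants for finitely many *fixed* spaces were used by Läuter [12]. The proof above allows the spaces to depend on the measure, and it needs neither concavity nor continuity of the eigenvectors. It is an existence proof.

Consider the polynomial orders

$$q_\infty:=\sup\{q\ge0:m^qa_m\to0\},\qquad q_{2,\varrho}:=\sup\{q\ge0:m^q\sigma_m\to0\}.$$

By [15], $q_\infty$ is also the order of the sampling numbers. The relation $q_\infty=q_{2,\varrho}-1/2$ appears in [11, 18] under assumptions on the $\eta_k$. A suitable measure always provides it.

**Corollary 3.4.** *For every Mercer kernel, $q_\infty=\min_{\varrho\in\mathcal P_+}q_{2,\varrho}-1/2$, and the minimum is attained.*

*Proof.* By (2.1) we have $m\sigma_{2m}^2\le a_m^2$, so $q_{2,\varrho}\ge q_\infty+1/2$ for every $\varrho$. Now take the measure of Theorem 3.1 with $\Phi(k)=Ck\log^2(k+1)$ and $C$ large. Then (1.2) gives $a_{m+1}^2\le t_m^2\le\sup_{k>m}\Phi(k)\sigma_k^2$. Hence $q_\infty\ge q_{2,\varrho}-1/2$. ∎

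**Remark 3.5.** Take the same measure, and suppose that $\sum_k\lambda_k^\beta<\infty$ for some $\beta>0$. For $\alpha>\beta$ we have $\lambda_k^\alpha\lesssim k^{-\alpha/\beta}\lesssim1/\Phi(k)$, so $\sum_k\lambda_k^\alpha|\eta_k|^2$ is bounded on $D$. Thus the embedding assumption of statistical learning theory [5] holds for every exponent above the threshold imposed by the eigenvalues.

## 4 Least squares with nodes from a fixed distribution

Let $\mathbf X=(x^1,\dots,x^n)$ be drawn independently from $\varrho\in\mathcal P_+$, and put $\|f\|_{\mathbf X}^2:=\frac1n\sum_i|f(x^i)|^2$. For $\gamma>0$ let $S_{\mathbf X}^\gamma f$ minimize $\|f-v\|_{\mathbf X}$ over

$$v\in V^\gamma:=\operatorname{span}\{\eta_k:\lambda_k\ge2\gamma\}.$$

This is the unweighted least squares operator of [18], with its dimension set by a threshold.

We use the concentration inequality of [13] in the form given in [19, Lemma 6]. Let $y^1,\dots,y^n$ be i.i.d. vectors in $\ell_2$ with $\|y^i\|_2^2\le M$ and $\|\mathbb E\,y^i\otimes y^i\|\le1$. If $n\ge3$, $r\ge1$ and $n\ge192\,rM\log n$, then

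$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^ny^i\otimes y^i-\mathbb E\,y^1\otimes y^1\Big\|>\frac12\Big)\le4n^{-r}. \tag{4.1}$$

The next lemma adapts the error analysis of [10, 18].

**Lemma 4.1.** *Assume (2.3), and let $n\ge3$, $r\ge1$ and $n\ge192\,rM\log n$. With probability at least $1-4n^{-r}$, the operator $S_{\mathbf X}^\gamma$ is well defined and*

$$\sup_{\|f\|_H\le1}\|f-S_{\mathbf X}^\gamma f\|_\infty^2\le24M\gamma .$$

*Proof.* Write $\|f\|_*^2:=\|f\|_\varrho^2+\gamma\|f\|_H^2$. By Lemma 2.1, (4.1) applies to $y^i=(e_k(x^i)/\sqrt{\lambda_k+\gamma})_k$. So with the stated probability

$$\big|\,\|f\|_{\mathbf X}^2-\|f\|_\varrho^2\,\big|\le\tfrac12\|f\|_*^2\qquad\text{for all }f\in H(K).$$

For $v\in V^\gamma$ we have $\|v\|_\varrho^2\ge\frac23\|v\|_*^2$, and hence $\|v\|_{\mathbf X}^2\ge\frac16\|v\|_*^2$. In particular, the minimizer is unique.

Let $\|f\|_H\le1$, and let $h$ be the component of $f$ orthogonal to $V^\gamma$. Then $\|h\|_\varrho^2\le2\gamma$, $\|h\|_*^2\le3\gamma$ and $\|h\|_{\mathbf X}^2\le\frac72\gamma$. Since $f-S_{\mathbf X}^\gamma f=h-S_{\mathbf X}^\gamma h$ and $\|S_{\mathbf X}^\gamma h\|_{\mathbf X}\le\|h\|_{\mathbf X}$, we get

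$$\|f-S_{\mathbf X}^\gamma f\|_*^2=\|h\|_*^2+\|S_{\mathbf X}^\gamma h\|_*^2\le3\gamma+6\|h\|_{\mathbf X}^2\le24\gamma .$$

Now apply (2.3). ∎

For a single $m$, a suitable measure comes from the regularized Kiefer–Wolfowitz argument, which is known in kernel-based experimental design [1].

**Lemma 4.2.** *For every $m$ there is $\nu_m\in\mathcal P$ with $\|f\|_\infty^2\le2m\|f\|_{\nu_m}^2+2a_m^2\|f\|_H^2$ for all $f\in H(K)$.*

*Proof.* Put $\gamma:=a_m^2/m$. Let $\nu_m$ maximize the Fredholm determinant $\det(I+W_\mu/\gamma)$ over $\mathcal P$, and write $W:=W_{\nu_m}$. The derivative of its logarithm in the direction $\delta_x-\nu_m$ is non-positive. Together with (2.1), this gives

$$\big((W+\gamma)^{-1}K_x,K_x\big)_H\le\operatorname{tr}\big((W+\gamma)^{-1}W\big)\le m+a_m^2/\gamma=2m .$$

By the Cauchy–Schwarz inequality, $|f(x)|^2\le2m\,((W+\gamma)f,f)_H$. ∎

**Theorem 4.3.** *Let $K$ be a Mercer kernel, and let $\Phi>0$ be non-decreasing with $w=\sum_k1/\Phi(k)<1$. There is $\varrho\in\mathcal P_+$ that satisfies (1.2) and has the following property. Let $m\ge1$, $r\ge1$, $n\ge3$ and*

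$$n\ge\frac{3072}{1-w}\,r\,\Phi(m)\log n,\qquad\gamma:=\frac{(1-w)\,a_m^2}{8\,\Phi(m)} .$$

*Then, with probability at least $1-4n^{-r}$,*

$$\sup_{\|f\|_H\le1}\|f-S_{\mathbf X}^\gamma f\|_\infty\le7a_m .$$

*Proof.* Put $b_j:=2^j/\Phi(2^j)$ for $j\ge0$. Cauchy condensation gives $\sum_jb_j\le2w<2$. So there is $\nu\in\mathcal P_+$ with $\nu\ge\frac14\sum_jb_j\nu_{2^{j+1}}$. Apply Theorem 3.1 with this $\nu$.

For $2^j\le m<2^{j+1}$, Lemma 4.2 and $\varrho\ge\frac14(1-w)b_j\nu_{2^{j+1}}$ give

$$\|f\|_\infty^2\le2^{j+2}\|f\|_{\nu_{2^{j+1}}}^2+2a_m^2\|f\|_H^2\le\frac{16\,\Phi(m)}{1-w}\|f\|_\varrho^2+2a_m^2\|f\|_H^2 .$$

This is (2.3) with $M=16\Phi(m)/(1-w)$ and $M\gamma=2a_m^2$. Lemma 4.1 bounds the squared error by $48a_m^2$. ∎

**Theorem 4.4.** *Let $\Phi>0$ be non-decreasing with $\sum_m1/\Phi(m)=\infty$. Consider the kernel (3.2), any $\varrho\in\mathcal P$ and any $C>0$. Draw $n=\lfloor C\Phi(m)\log m\rfloor$ independent nodes from $\varrho$. Along a sequence $m\to\infty$, with probability tending to one, every recovery map based on these nodes, linear or not, has worst-case uniform error greater than $Ca_m$.*

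*Proof.* Put $p_k:=\varrho(\operatorname{supp}\varphi_k)$ and $\pi_j:=\sum_{2^j<k\le2^{j+1}}p_k$. We have $\sum_j\pi_j\le1$, whereas $\sum_j2^j/\Phi(2^{j+2})=\infty$. Hence $2^{-j}\pi_j\Phi(2^{j+2})\to0$ along a subsequence. We restrict to it and take $m=2^{j+2}$.

At least $2^{j-1}$ indices $k\in(2^j,2^{j+1}]$ satisfy $p_k\le2^{1-j}\pi_j$. Uniformly for these indices, $np_k=o(j)$ and so $(1-p_k)^n\ge e^{-o(j)}$. Let $Z$ count those among them for which $\operatorname{supp}\varphi_k$ contains no node. Then $\mathbb EZ\to\infty$. The events counted by $Z$ have non-positive covariances, because $1-p_k-p_l\le(1-p_k)(1-p_l)$. Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mathbb EZ\to0$.

If $Z>0$, then for some $k\le m/2$ both unit vectors $\pm\sqrt{\kappa_k}\,\varphi_k$ vanish at all nodes. The worst-case error is then at least $\sqrt{\kappa_{m/2}}$. On the other hand, truncating the basis expansion gives $a_m\le\sqrt{\kappa_m}$, and $\kappa_{m/2}/\kappa_m\to\infty$. ∎

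**Remark 4.5.** For a fixed distribution, $O(m\log^{2+\varepsilon}m)$ nodes therefore suffice for every Mercer kernel, while $O(m\log^2m)$ nodes do not. If the distribution may depend on $m$, then $O(m\log m)$ nodes suffice. To see this, average $\nu_m$ with any measure in $\mathcal P_+$ and apply Lemma 4.1.

## 5 A criterion for linear growth

In Lemma 5.1 and Theorem 5.2 we assume that

$$a_{Lm}\le a_m/2\qquad\text{for some integer }L\ge2\text{ and all }m. \tag{5.1}$$

This holds, for example, if $a_m\asymp m^{-q}\log^\beta(m+1)$ with $q>0$ and $\beta\in\mathbb R$. For $f\in H(K)\setminus\{0\}$ define

$$n(f):=\min\{m:\ a_m\|f\|_H\le\|f\|_\infty\}.$$

This number plays the role of a degree of $f$. It involves no measure and does not change when $f$ is rescaled.

**Lemma 5.1.** *Assume (5.1) and let $\varrho\in\mathcal P_+$. The following are equivalent, with possibly different constants $B$.*

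1. *$N_\varrho(m)\le Bm$ for all $m$.*
2. *$\|f\|_\infty^2\le B\,(m\|f\|_\varrho^2+a_m^2\|f\|_H^2)$ for all $m$ and $f$.*
3. *$\|f\|_\infty^2\le B\,n(f)\|f\|_\varrho^2$ for all $f\ne0$.*

*Proof.* Assume 1. The sequence $\min\{\lambda_k,\lambda_{2m}\}$ is non-increasing in $k$. Summation by parts and (2.1) give

$$t_{2m}^2\le B\sum_{k\ge1}\min\{\lambda_k,\lambda_{2m}\}\le2B\sum_{k>m}\lambda_k\le2Ba_m^2 .$$

Now 2 follows from (2.2) with index $2m$.

Assume 2. Choose $j\ge0$ with $4^j\ge2B$ and take $m=L^jn(f)$. By (5.1) we have $Ba_m^2\|f\|_H^2\le\frac12\|f\|_\infty^2$, which gives 3.

Assume 3. Distinguishing the cases $n(f)\le m$ and $n(f)>m$, we get

$$\|f\|_\infty^2\le\max\{Bm\|f\|_\varrho^2,\ a_m^2\|f\|_H^2\}\qquad\text{for all }m\text{ and }f. \tag{5.2}$$

Apply (5.2) with index $Lm$ to $f-P_{m-1}f$, where $\|f\|_H\le1$. This yields $a_m^2\le\max\{BLm\lambda_m,\ a_m^2/4\}$, and so $a_m^2\le BLm\lambda_m$. For $f\in V_m$ we have $\|f\|_H^2\le\|f\|_\varrho^2/\lambda_m$. Hence (5.2) gives $\|f\|_\infty^2\le BLm\|f\|_\varrho^2$ on $V_m$, that is, $N_\varrho(m)\le BLm$. ∎

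Interpolation inequalities like statement 2 are used in learning theory as a substitute for bounded eigenfunctions, see [20]. What we need here is the return to statement 1. It turns a condition on the moving spaces $V_m$ into conditions that are linear in $\varrho$. The separation argument behind Pietsch's domination theorem [17] then applies.

**Theorem 5.2.** *Let $K$ be a Mercer kernel satisfying (5.1). There is $\varrho\in\mathcal P_+$ with $N_\varrho(m)=O(m)$ if and only if there is a constant $B$ such that*

$$\sum_i\frac{\|f_i\|_\infty^2}{n(f_i)}\le B\,\sup_{x\in D}\sum_i|f_i(x)|^2 \tag{5.3}$$

*for all finite families of non-zero functions $f_i\in H(K)$.*

*Proof.* Necessity follows by summing statement 3 of Lemma 5.1. For sufficiency, note that the functions

$$x\mapsto\sum_i\big(B|f_i(x)|^2-\|f_i\|_\infty^2/n(f_i)\big)$$

form a convex cone in $C(D,\mathbb R)$. By (5.3) it does not meet the open convex cone of strictly negative functions. The theorems of Hahn–Banach and Riesz provide $\mu\in\mathcal P$ for which all functions in the first cone have non-negative integral. Thus $\|f\|_\infty^2\le Bn(f)\|f\|_\mu^2$ for all $f\ne0$. The average of $\mu$ and any measure in $\mathcal P_+$ satisfies statement 3 with constant $2B$. ∎

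For functions with disjoint supports, normalized in $\ell_\infty(D)$, (5.3) becomes the packing condition $\sum_i1/n(f_i)\le B$. The following consequence is convenient in examples.

**Corollary 5.3.** *Let $K$ be a Mercer kernel with $a_m\gtrsim m^{-q}$ for some $q>0$. Suppose that $\varrho\in\mathcal P_+$ satisfies*

$$\|f\|_\infty^2\lesssim m\|f\|_\varrho^2+m^{-2q}\|f\|_H^2\qquad\text{for all }m\text{ and }f. \tag{5.4}$$

*Then $a_m\asymp m^{-q}$ and $N_\varrho(m)=O(m)$. For fixed $r\ge1$, large $n$ and a suitable $\gamma$, the worst-case uniform error of $S_{\mathbf X}^\gamma$ is $O((\log n/n)^q)$ with probability at least $1-4n^{-r}$.*

*Proof.* Lemma 2.1 gives $a_m\lesssim m^{-q}$. Hence (5.1) holds, and (5.4) is statement 2 of Lemma 5.1. The last claim is Lemma 4.1 with $m\asymp n/(r\log n)$. ∎

## 6 Examples

Let $s>d/2$, and let $\Pi$ be the space of polynomials of degree less than $s$. We use the Bramble–Hilbert lemma of integer or fractional order [3], combined with the Sobolev embedding and scaling. For a cube or ball $Q\subset\mathbb R^d$ of diameter $h$ it states that

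$$\inf_{p\in\Pi}\ \sup_Q|u-p|^2\lesssim h^{2s-d}\,|u|_{H^s(Q)}^2 . \tag{6.1}$$

Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint sets.

### 6.1 Sobolev spaces on arbitrary compact sets

**Theorem 6.1.** *Let $D\subset\mathbb R^d$ be compact with non-empty interior, and let $H(K)$ be the restriction of $H^s(\mathbb R^d)$ to $D$, where $s>d/2$. Then the conclusions of Corollary 5.3 hold for some $\varrho\in\mathcal P_+$, with $q=s/d-1/2$. In particular, $N_\varrho(m)=O(m)$.*

*Proof.* For the uniform distribution on a ball in $D$, the classical eigenvalue estimate is $\lambda_k\asymp k^{-2s/d}$. So (2.1) gives $a_m\gtrsim m^{-q}$, and it remains to prove (5.4).

Fix a half-open cube $Q_0\supset D$ and a Borel map $\pi\colon Q_0\to D$ that selects a nearest point. By equivalence of norms on $\Pi$ and scaling, there is $\delta\in(0,1]$ with the following property. If a cube $Q\subset Q_0$ has side $h$ and $|\pi(y)-y|\le\delta h$ on $Q$, then

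$$\sup_Q|p|^2\lesssim\frac1{|Q|}\int_Q|p(\pi(y))|^2\,dy,\qquad p\in\Pi. \tag{6.2}$$

Indeed, $|p\circ\pi-p|\lesssim\delta\sup_Q|p|$ on $Q$, and this term can be absorbed. Choose $J\ge1$ with $\sqrt d\,2^{-J}\le\delta$.

Let $Q$ be a dyadic subcube of $Q_0$ that meets $D$. Call $Q$ *porous* if one of its descendants $J$ generations down misses $D$. That descendant lies in a maximal dyadic cube $R$ missing $D$, and $R\subsetneq Q$. The maximal cubes are disjoint, and each arises in this way from at most $J$ cubes $Q$. Therefore

$$\sum_{Q\text{ porous}}|Q|\le J\,2^{Jd}\,|Q_0|.$$

For porous $Q$, the Kiefer–Wolfowitz theorem [7] gives a probability measure $\mu_Q$ on $D\cap\overline Q$ such that

$$\sup_{D\cap Q}|p|^2\lesssim\int|p|^2\,d\mu_Q,\qquad p\in\Pi, \tag{6.3}$$

with constant $\dim\Pi$. For non-porous $Q$, let $\mu_Q$ be the image under $\pi$ of the uniform distribution on $Q$. In this case (6.2) applies and again gives (6.3).

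Let $\mu$ be the sum of $\sum_{Q\text{ porous}}|Q|\mu_Q$ and the image under $\pi$ of Lebesgue measure on $Q_0$. This measure is finite. For every dyadic $Q$ meeting $D$ we have $|Q|\mu_Q\le\mu$, and $\mu_Q$ is supported in the concentric cube $3\overline Q$. In particular, $\mu$ has full support.

Extend $f$ to $\mathbb R^d$ with minimal norm, approximate it on $3\overline Q$ by (6.1), and apply (6.3) to the approximating polynomial. If $Q$ has side $h$, this gives

$$\sup_{D\cap Q}|f|^2\lesssim h^{-d}\|f\|_\mu^2+h^{2s-d}\|f\|_H^2 .$$

Taking $h\asymp m^{-1/d}$ proves (5.4) for $\varrho=\mu/\mu(D)$. ∎

Testing statement 2 of Lemma 5.1 with a bump function shows that linear growth forces $\varrho(B(x,h))\gtrsim h^d$ for $x\in D$ and $h\le1$. Lebesgue measure therefore fails on domains with an outward cusp. Measures with lower bounds on all balls are studied in dimension theory [4]. For larger $s$ our proof also has to control polynomials, which is the purpose of the measures on porous cubes.

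### 6.2 The Legendre example

Let $D=[-1,1]$ and $s>1$. As in [18], consider

$$K_s(x,y)=\sum_{k\ge0}\big(1+(k(k+1))^s\big)^{-1}\mathcal L_k(x)\mathcal L_k(y),$$

where the $\mathcal L_k$ are the $L_2$-normalized Legendre polynomials. For the uniform measure, $N_\varrho(m)\asymp m^2$.

**Theorem 6.2.** *For $s>1$ let $\varrho$ be the probability measure with density proportional to $(1-x^2)^{-s/(2s-1)}$. Then the conclusions of Corollary 5.3 hold for $K_s$, with $q=s-1/2$. In particular, $N_\varrho(m)=O(m)$.*

*Proof.* Inequality (2.1) for the uniform measure gives $a_m\gtrsim m^{-s+1/2}$. We verify (5.4).

Put $\beta:=1/(2s-1)\in(0,1)$ and $g(t):=f(\cos t)$. In the variable $t$, the measure $\varrho$ has density proportional to $(\sin t)^{-\beta}\ge t^{-\beta}$. By symmetry it suffices to show, for $0\le\theta\le\pi/2$, that

$$|g(\theta)|^2\lesssim m\int_0^\pi|g(t)|^2t^{-\beta}\,dt+m^{1-2s}\|f\|_H^2 . \tag{6.4}$$

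The Legendre polynomials are the zonal spherical harmonics on $\mathbb S^2$. So $\|f\|_H$ is equivalent to the $H^s(\mathbb S^2)$-norm of the associated zonal function. In normal coordinates at the pole, this function is $u(y)=g(|y|)$, $y\in\mathbb R^2$. Its $H^s$-norm on the disc $|y|<3$ is $\lesssim\|f\|_H$.

We shall use the following consequence of norm equivalence. If $g$ is within uniform distance $E$ of a polynomial of degree less than $s$ on an interval $I$, then

$$\sup_I|g|^2\lesssim|I|^{-1}\int_I|g|^2\,dt+E^2 . \tag{6.5}$$

Put $\theta_0:=m^{-1/(1-\beta)}$, so that $\theta_0^{2s-2}=m^{1-2s}$. Suppose first that $\theta\le\theta_0$. Apply (6.1) to the disc $|y|\le\theta_0$ and restrict to a radius. This gives $E^2\lesssim m^{1-2s}\|f\|_H^2$ on $I=[0,\theta_0]$. Since $|I|^{-1}\le mt^{-\beta}$ on $I$, (6.5) implies (6.4).

If $\theta>\theta_0$, put $h:=\theta^\beta/m\le\theta$. There are $\gtrsim\theta/h$ disjoint discs of diameter $h$ centred on the circle $|y|=\theta$. As $u$ is radial, the left side of (6.1) is the same for all of them. Summing (6.1) over these discs and restricting to a radial segment gives, on $I=[\theta-h/2,\theta+h/2]$,

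$$E^2\lesssim\frac h\theta\,h^{2s-2}\|f\|_H^2=m^{1-2s}\|f\|_H^2 .$$

Since $|I|^{-1}=m\theta^{-\beta}\lesssim mt^{-\beta}$ on $I$, (6.5) again implies (6.4). ∎

The contribution here is the measure and the resulting bound for independent nodes. We make no claim of novelty for the order of $a_m$ itself.

### 6.3 An analytic radial kernel without a good measure

**Theorem 6.3.** *Let $D$ be the closed unit disc in $\mathbb R^2$ and $K(x,y)=J_0(|x-y|)+J_0(2|x-y|)$. If $\varrho\in\mathcal P_+$ and $N_\varrho$ grows at most polynomially, then $\sum_m1/N_\varrho(m)<\infty$. In particular, no $\varrho\in\mathcal P_+$ satisfies $N_\varrho(m)=O(m\log m)$. Both statements also hold for every fixed choice of the singular functions.*

The two wave numbers allow functions that vanish on the boundary and peak at distance about $1/k$ from it. The measure has to put mass on each of these layers.

*Proof.* In polar coordinates put $u_{b,l}:=J_{|l|}(br)e^{il\theta}$ for $b\in\{1,2\}$ and $l\in\mathbb Z$. Neumann's addition theorem [21, §11.2] gives

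$$K(x,y)=\sum_{b,l}u_{b,l}(x)\overline{u_{b,l}(y)} .$$

So the $u_{b,l}$ form a Parseval frame of $H(K)$, and $\|u_{b,l}\|_H\le1$. Moreover, $|u_{b,l}|\le1/|l|!$ on $D$. Truncating the frame expansion to $|l|<p$ gives $a_{4p}^2\le8/(p!)^2$ for $p\ge1$.

Suppose that $N_\varrho(m)\lesssim m^A$. By (2.1) we have $\lambda_j\le a_j^2$, and therefore

$$t_{12k}^2\le\sum_{j>12k}a_j^2N_\varrho(j)\lesssim\frac{k^A}{((3k)!)^2}. \tag{6.6}$$

For $l\ge1$ write $J_l(br)=\frac{(br/2)^l}{l!}\,h_{b,l}(r^2)$, where

$$h_{b,l}(z)=\sum_{j\ge0}\frac{l!}{j!\,(l+j)!}\Big(-\frac{b^2z}4\Big)^j .$$

Uniformly on $[0,1]$ we have $h_{b,l}=1+O(1/l)$ and $h_{b,l}'=-\frac{b^2}{4(l+1)}(1+O(1/l))$. Hence, for large $l$,

$$f_l:=\frac{4(l+1)}3\Big(\frac{h_{2,l}(r^2)}{h_{2,l}(1)}-\frac{h_{1,l}(r^2)}{h_{1,l}(1)}\Big)r^le^{il\theta}=\big(1+O(1/l)\big)(1-r^2)\,r^le^{il\theta},$$

where the error term is real and uniform in $r$. This function is a linear combination of $u_{1,l}$ and $u_{2,l}$, and $\|f_l\|_H\lesssim l\,2^l\,l!$.

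For $\alpha\in[0,2\pi]$ put $F_{k,\alpha}:=\sum_{l=k+1}^{2k}e^{-il\alpha}f_l$. Evaluating at $r=1-1/k$ and $\theta=\alpha$ shows that $\|F_{k,\alpha}\|_\infty\gtrsim1$. By (6.6),

$$t_{12k}\|F_{k,\alpha}\|_H\lesssim k^{2+A/2}\,4^k\,\frac{(2k)!}{(3k)!}\longrightarrow0 .$$

So (2.2) gives $1\lesssim N_\varrho(12k)\|F_{k,\alpha}\|_\varrho^2$ for large $k$, uniformly in $\alpha$. The average of $\|F_{k,\alpha}\|_\varrho^2$ over $\alpha$ equals $\sum_{l=k+1}^{2k}\|f_l\|_\varrho^2$. It follows that

$$\frac k{N_\varrho(12k)}\lesssim\int_Dk^2(1-r)^2e^{-2k(1-r)}\,d\varrho .$$

The sum of these integrands over $k=2^j$ is bounded on $D$. Thus $\sum_j2^j/N_\varrho(12\cdot2^j)<\infty$. Since $N_\varrho$ is non-decreasing, this gives $\sum_m1/N_\varrho(m)<\infty$. The argument used only one system of singular functions. ∎
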